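\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}

\title{Minimax Policy Evaluation in Distributionally Robust\\ Bayesian Diffusion Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many simulated trajectories are needed to evaluate a control policy when an adversary chooses the prior from a Kullback--Leibler ball. \citet{BCLLL} obtained the canonical square-root rate for each fixed regular model with a positive dual optimizer. Their limiting variance can be exponentially large in the reciprocal of that optimizer. We determine the finite-sample minimax cost. Suppose that rewards have bounded conditional second moments and that the likelihood ratio of the worst-case prior has second moment at most $K$. Then $O(K\eps^{-2}\log(1/\beta))$ simulations give accuracy $\eps$ with probability $1-\beta$, and for small $\eps$ no procedure does better. The bound does not involve the dual optimizer, which may be zero, and it needs no smoothness. When $K$ is unknown, an extra factor $\log^a(eK)$ suffices if and only if $a>1$. Every procedure that fixes its replication counts in advance, including randomized multilevel Monte Carlo with any level distribution, loses a factor $\log(1/\eps)$.
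\end{abstract}

\section{Introduction}

A Bayesian controller describes the unknown parameters of a diffusion by a prior, and its performance depends on how good that prior is. Distributionally robust Bayesian control (DRBC), proposed by \citet{BCLLL}, scores a policy by its expected reward under the least favorable prior in a Kullback--Leibler (KL) ball. Computing this score is a nested simulation problem. One samples parameters, simulates trajectories at each of them, and optimizes a nonlinear function of the conditional mean rewards over a dual variable $\lambda\ge0$.

Theorem~3.7 of \citet{BCLLL} is a central limit theorem (CLT) for a randomized multilevel Monte Carlo (rMLMC) estimator of the score. It assumes that the dual optimizer $\lambda^*$ is positive, that the prior has a continuous density with compact support, that the conditional value is a smooth injective function of the parameter, and that simulated rewards are bounded below. The conclusion concerns one model at a time, and the limiting variance can grow like $e^{c/\lambda^*}$ (Remark~\ref{rem:blowup}). Yet $\lambda^*$ is small whenever a policy performs almost equally well at all parameter values, which is a natural property of a robust policy.

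We show that the dependence on $\lambda^*$ can be removed entirely. The minimax cost is governed by the second moment of the likelihood ratio between the worst-case prior and the baseline prior.

\subsection{Our Contributions}

Let $K$ be an upper bound on this second moment.
\begin{itemize}
\item We give an estimator that has error at most $\eps$ with probability $1-\beta$ after $O(K\eps^{-2}\log(1/\beta))$ simulations (Theorem~\ref{thm:upper}). The only other assumption is a bound on the conditional second moment of the reward. None of the four conditions listed above is needed.
\item We prove a lower bound of the same order in $K$, $\eps$ and $\beta$ for all adaptive procedures (Theorem~\ref{thm:lower}).
\item We show that, without knowledge of $K$, the rate $\sqrt{K\log^a(eK)/N}$ at budget $N$ is attainable exactly when $a>1$ (Theorem~\ref{thm:adapt}).
\item We show that no fixed tuning of rMLMC attains the canonical rate uniformly. Replication counts that ignore the observed rewards require order $\eps^{-2}\log(1/\eps)$ simulations, even for bounded $K$ (Theorem~\ref{thm:pre}).
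\end{itemize}

\subsection{Related Work}

Nested simulation with a common inner sample size typically converges more slowly than ordinary Monte Carlo \citep{GJ}. Multilevel methods recover the canonical rate under regularity conditions \citep{RG,GH,SW}, and \citet{LLSZ} recently obtained this rate and a CLT for the conditional value-at-risk of a conditional expectation. Minimax questions for adaptive nested sampling are studied by \citet{WBHJT} for quantiles, maxima and trimmed means, and by \citet{Nguyen} for optimized convex Lipschitz penalties. The latter paper is the closest to ours in method, and it also separates adaptive from preassigned sampling. Its penalty is a known Lipschitz function. In the KL dual the outer function is $e^{-z/\lambda}$, whose scale is unknown and may be arbitrarily small.

When conditional values are observed exactly, the worst-case cost of robust evaluation depends on the growth of the divergence \citep{DN,Li}. For KL there is no uniform polynomial rate, so some parameter such as $K$ is unavoidable; see Remark~\ref{rem:all}.

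Several of our tools are known. Random truncation of a Taylor series is used by \citet{BCG} and \citet{CCS}, capped weights by \citet{Ionides}, and adaptive temperature schedules by \citet{SVV}. Screening scenarios with growing batches appears in \citet{GH} and \citet{Nguyen}. Our adaptive estimator uses the method of \citet{Lepski}. Theorem~\ref{thm:lower} uses a standard bandit change of measure \citep{MT}. The instances behind Theorem~\ref{thm:adapt} are those of the search for a biased coin \citep{JHR}, and the proof of Theorem~\ref{thm:pre} localizes information in the replication count as in \citet{Nguyen}. The main new step is a test that identifies, at no more than the order of the evaluation cost, a range of dual variables on which a capped dual objective can be trusted.

\section{Bayesian Control and Simulation Setup}

\subsection{The Robust Value of a Policy}

A latent parameter $B$ has baseline prior $\mu$ and enters the coefficients of a diffusion $X^\pi$ controlled by a fixed policy $\pi$. One trajectory yields the reward
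\[
Y=\int_0^T g(u,X_u^\pi,\pi_u)\,du+h(X_T^\pi).
\]
Let $P_b$ be the law of $Y$ given $B=b$, and let $Z(b)$ be its mean. We call a value of $B$ a \emph{scenario} and the pair $(\mu,(P_b)_b)$ a \emph{model}. Nothing else about the diffusion is used, and the scenario space may be any standard Borel space. For a radius $\delta>0$, the robust value is
\[
\cR=\inf_{\nu\in\cU}\int Z\,d\nu,\qquad \cU=\{\nu:\KL(\nu\|\mu)\le\delta\}.
\]
Unless stated otherwise, expectations are taken with $B\sim\mu$.

A \emph{call} either draws a scenario from $\mu$ or draws a fresh reward from $P_b$ at a chosen scenario $b$. A \emph{procedure} makes calls sequentially, using its earlier observations and independent randomization, and returns an estimate. Our upper bounds count both kinds of calls. Our lower bounds count only rewards and allow the procedure to know $\mu$.

\begin{assumption}\label{as:moment}
$E[Y^2\mid B=b]\le1$ for every $b$.
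\end{assumption}

This assumption is in force throughout, and it gives $|Z|\le1$. If instead $E[(Y-y_0)^2\mid B=b]\le v$ with known $y_0$ and $v$, rescaling multiplies our budgets by $v$. For example, a linear--quadratic problem with bounded feedback gains and a compactly supported prior is covered, although its reward is unbounded below. The assumption is uniform in $b$, so it does not follow from the unconditional moment bounds used by \citet{BCLLL}.

We fix $\bar\delta\ge1$ and consider radii $\delta\le\bar\delta$. Positive constants $c$ and $C$ may change from line to line and, unless stated otherwise, depend only on $\bar\delta$.

\subsection{The Dual Problem and the Worst-Case Prior}

Write $t=1/\lambda$. KL duality \citep[Theorem~3.1]{BCLLL} states that
\[
\cR=\sup_{t>0}F(t),\qquad F(t)=-\frac{\delta+\log Ee^{-tZ}}{t}.
\]
Let $\nu_t$ have $\mu$-density proportional to $e^{-tZ}$, and put $H(t)=\KL(\nu_t\|\mu)$. Differentiation gives
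\[
F'(t)=\frac{\delta-H(t)}{t^2},\qquad H'(t)=t\,\Var_{\nu_t}(Z)\in[0,t].
\]
Hence $t_*=\sup\{t:H(t)\le\delta\}$ lies in $[\sqrt{2\delta},\infty]$, and $F$ increases up to $t_*$ and decreases afterwards. For finite $t\le t_*$ we have $\cR-F(t)=\int_t^\infty(\delta-H(u))_+u^{-2}\,du$. Since $H$ is nonnegative and nondecreasing, it follows that
\begin{equation}\label{eq:gap}
\cR-F(t)\le\frac\delta t,\qquad \cR-F(4t\wedge t_*)\le\frac{\cR-F(t)}4 .
\end{equation}

If $t_*<\infty$, then $\nu_*=\nu_{t_*}$ is a worst-case prior, with density $e^{\delta+t_*(\cR-Z)}$. If $t_*=\infty$, which is the case $\lambda^*=0$, then $\cR=\operatorname{ess\,inf}Z$. Letting $t\to\infty$ in $F(t)\le\cR$ gives $\mu(Z=\cR)\ge e^{-\delta}$, so $\nu_*=\mu(\,\cdot\mid Z=\cR)$ is a worst-case prior. In both cases we define
\[
\kappa=E\Big(\frac{d\nu_*}{d\mu}\Big)^2,\qquad
\Gamma(K)=\inf\Big\{\int Z\,d\nu-\cR:\ \nu\in\cU,\ E\Big(\frac{d\nu}{d\mu}\Big)^2\le K\Big\},\quad K\ge1.
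\]
The function $\Gamma$ is nonincreasing and vanishes for $K\ge\kappa$.

The number $\kappa$ is always finite, and it is at most $e^\delta$ when $\lambda^*=0$. For a finite prior it is at most the reciprocal of the smallest positive prior mass, whatever the policy. Multiplying $Z$ by a small positive number multiplies $\lambda^*$ by that number and leaves $\kappa$ unchanged.

\section{Uniform Policy Evaluation}

The estimator maintains a state $(\tau,r)$, where $\tau$ approximately maximizes $F$ without exceeding $t_*$, and $r$ approximates $\cR$. One step searches $t\in[\tau,4\tau]$ and halves the current error bound $\eps$. Given $K\ge1$, put
\[
\eta=c_0\eps,\qquad \alpha=\tau\eta,\qquad L=\log(K/\alpha),\qquad k=\lceil\tau^2\rceil,\qquad x=\tau(r-Z(B)),
\]
where $c_0\le1/(e\bar\delta)$ is a small constant. The algorithm will ensure that $|r|\le1$, $\eps\le\bar\delta$ and $\tau\eps\le\bar\delta$. Thus $\alpha,\eta\le1/e$ and $L\ge1$. In this notation,
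\[
F(s\tau)=r-\frac{\delta+\log m(s)}{s\tau},\qquad m(s)=Ee^{sx}.
\]

\paragraph{Single-scenario estimator.}
At a scenario $B$, draw $k$ rewards. Let $\widetilde Z$ be the projection onto $[-1,1]$ of $k^{-1}\sum_jY_j\mathbf 1\{|Y_j|\le\tau\}$. We call $\hat x=\tau(r-\widetilde Z)$ a \emph{pilot} for $x$. Next draw an independent integer $D\ge0$ with $P(D\ge j)=2^{-j}$, and let $\bar Y_1,\dots,\bar Y_D$ be means of fresh batches of $k$ rewards. With $\xi_i=\tau(\widetilde Z-\bar Y_i)$, define
\begin{equation}\label{eq:single}
G(s)=1+\sum_{j=1}^D\frac{(2s)^j}{j!}\,\xi_1\cdots\xi_j,\qquad
\cE(s)=e^{(s\hat x)\wedge L}\,G(s),\qquad 0\le s\le4.
\end{equation}
Without the cap $L$, this is unbiased for $m(s)$.

\paragraph{Tail test.}
The cap is harmless for $s\tau\le t_*$. Beyond $t_*$, rare scenarios may dominate $m(s)$, and missing them would make us overestimate $\cR$. We therefore monitor
\[
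Q(s)=E\,q(sx_+-L),\qquad
q(u)=\begin{cases}e^{2u},&u\le0,\\(1+u)^2,&u>0,\end{cases}
\]
and search only where $Q(s)$ is at most a constant multiple of $Q_0=\alpha^2/K$.

The test is needed only when $\tau\ge1$. It requires more scenarios than we can afford pilots for, so we screen them first. Put $\Lambda=L\wedge\tau$. At stage $j=0,\dots,\lceil\log_2\Lambda\rceil$, take the mean $\bar Y$ of $\lceil2^{j+10}\tau^2/\Lambda^2\rceil$ fresh rewards, and discard the scenario if $\tau(r-\bar Y)<L/8$. A scenario that survives all stages receives a fresh pilot. Write $[u]=u_+\wedge3\Lambda$. Given pilots $\hat x_i$ at $n$ unscreened scenarios, and pilots $\hat x_i'$ at the survivors among $n'$ further scenarios, set
\begin{equation}\label{eq:guard}
\widehat Q(s)=\frac1n\sum_{i=1}^n\big(1\wedge q(s(\hat x_i)_+-L)\big)
+\frac1{n'}\sum_{i\text{ survives}}q(s[\hat x_i']-L).
\end{equation}
Both $Q$ and $\widehat Q$ are continuous and nondecreasing.

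\begin{algorithm}[ht]
\caption{One refinement step}\label{alg:step}
\textbf{Input:} state $(\tau,r)$, error bound $\eps$, and $K$. The constants $c_0,C_0,C_1$ are fixed in Lemma~\ref{lem:step}.
\begin{enumerate}
\item Draw $n=\lceil K\eta^{-2}(1\vee\tau)^{-2}\rceil$ scenarios and compute \eqref{eq:single} at each. Let $\widehat m(s)$ be the average, and put $\widehat F(s)=r-(\delta+\log\widehat m(s))/(s\tau)$.
\item If $\tau<1$, set $\hat s=4$. Otherwise compute \eqref{eq:guard} from the pilots of step 1 and $n'=\lceil\Lambda^2/Q_0\rceil$ new scenarios, and let $\hat s$ be the largest $s\in[1,4]$ with $\widehat Q(s)\le C_1Q_0$.
\item Let $r'=\max_{1\le s\le\hat s}\widehat F(s)$, and let $s'$ be the smallest $s\in[1,\hat s]$ with $\widehat F(s)\ge r'-\eps/8$.
\item Return $(s'\tau)\wedge(2\bar\delta/\eps)$ and the projection of $r'$ onto $[r-\eps,r+\eps]\cap[-1,1]$.
\end{enumerate}
Return $(\tau,r)$ instead if $\hat s$ does not exist, if $\widehat m$ is not positive on $[1,\hat s]$, or as soon as more than $C_0K\eps^{-2}$ calls would be needed.
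\end{algorithm}

For a target accuracy $\eps\in(0,1]$ and $\beta\in(0,1/2]$, put $\eps_j=\bar\delta2^{-j}$ and $J=\lceil\log_2(\bar\delta/\eps)\rceil$. Start from $(\tau_0,r_0)=(1\wedge\sqrt\delta,0)$. For $j=0,\dots,J-1$, run Algorithm~\ref{alg:step} independently $4\lceil J-j+\log(1/\beta)\rceil+1$ times with input $(\tau_j,r_j)$, $\eps_j$ and $K$. Let $(\tau_{j+1},r_{j+1})$ be the coordinatewise median of the outputs. The final estimate is $\widehat\cR=r_J$.

\begin{theorem}\label{thm:upper}
Let $0<\delta\le\bar\delta$, $K\ge1$, $\eps\in(0,1]$ and $\beta\in(0,1/2]$. The procedure above makes at most $CK\eps^{-2}\log(1/\beta)$ calls. For every model satisfying Assumption~\ref{as:moment}, with probability at least $1-\beta$,
\[
|\widehat\cR-\cR|\le\max\{\eps,\ C\,\Gamma(K)\}.
\]
In particular, the error bound is $\eps$ for every model with $\kappa\le K$. The constant $C$ depends only on $\bar\delta$.
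\end{theorem}

When $\lambda^*>0$, the same construction also gives a CLT, and its variance per unit of work is controlled by $\kappa$ alone.

\begin{proposition}\label{prop:clt}
Suppose $t_*<\infty$ and fix $\tau\in[t_*/4,t_*]$. Form $\widehat F$ from $n$ independent copies of \eqref{eq:single} with $L=\infty$. Then
\[
\sqrt n\Big(\max_{1\le s\le4}\widehat F(s)-\cR\Big)\Rightarrow\mathcal N(0,\sigma^2),
\]
and $\sigma^2$ times the expected number of calls per copy is at most $C\kappa$.
\end{proposition}

If $K\ge\kappa$ and $\eps<\cR-F(t_*/4)$, the proof of Theorem~\ref{thm:upper} shows that $\tau_J$ is a valid choice of $\tau$ with probability at least $1-\beta$.

\begin{remark}\label{rem:blowup}
The rMLMC estimator has no such bound. Let $\mu$ have a continuous density supported on $[0,1]$, and let $Y\in\{-1,1\}$ have conditional mean $\Delta b$, where $0<\Delta\le1/2$. All assumptions of \citet[Theorem~3.7]{BCLLL} hold. Here $t_*=t_1/\Delta$ for a constant $t_1$, while $\kappa$ and $Ee^{-t_*Z}$ do not depend on $\Delta$. For fixed rMLMC parameters, with probability bounded away from zero the lowest level is selected and all its rewards equal $-1$. The rMLMC sample then equals $e^{t_*}$. The limiting variance in that theorem is therefore at least of order $\Delta^2e^{2t_1/\Delta}$ as $\Delta\to0$.
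\end{remark}

\section{Optimality and Adaptation}

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Let $K\ge1$, $\beta\in(0,1/8]$ and $\eps\in(0,1/18]$, with $6\eps\log(K/\eps)\le\delta$. Suppose that a procedure has error at most $\eps$ with probability at least $1-\beta$ on every model with $\kappa\le K$. Then on one such model its expected number of rewards is at least
\[
\frac{K}{36\,\eps^2}\log\frac1{4\beta}.
\]
\end{theorem}

In this range the minimax cost is therefore $\Theta(K\eps^{-2}\log(1/\beta))$.

\begin{remark}\label{rem:all}
The two theorems also cover the class of all models. Let $\ell=d\nu_*/d\mu$, $A>e$ and $\ell'=\ell\wedge A+E(\ell-A)_+$. Both $\ell'$ and $\ell-\ell'$ are nondecreasing functions of $\ell$, and the latter has mean zero. Convexity and Chebyshev's association inequality give $E\ell'\log\ell'\le E\ell\log\ell\le\delta$. Also $E(\ell-A)_+\le\delta/(\log A-1)$, since the nonnegative function $\ell\log\ell-\ell+1$ has mean at most $\delta$. Hence $\Gamma(A+1)\le2\delta/(\log A-1)$. Combining Theorem~\ref{thm:upper} with Theorem~\ref{thm:lower} at $K=\eps e^{\delta/(6\eps)}$, the cost without any bound on $\kappa$ is $\exp(\Theta(\delta/\eps))$ as $\eps\to0$, for fixed $\delta$ and $\beta\le1/8$.
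\end{remark}

\subsection{Unknown Second Moment}

Often no bound on $\kappa$ is available. The next result gives an estimator that does not need one, and identifies the critical power of the logarithm that this costs.

\begin{theorem}\label{thm:adapt}
\textup{(i)} Let $a>1$, $\beta\in(0,1/2]$ and $N\ge1$. There is a procedure with at most $N$ calls such that, for every model, with probability at least $1-\beta$,
\[
|\widehat\cR-\cR|\le C_a\inf_{K\ge1}\left\{\Gamma(K)+\sqrt{\frac{K\log^a(eK)\log(1/\beta)}N}\right\}
\le C_a\sqrt{\frac{\kappa\log^a(e\kappa)\log(1/\beta)}N}.
\]
Here $C_a$ depends only on $a$ and $\bar\delta$.

\textup{(ii)} Fix $\delta>0$ and $A>0$. For all large $N$, no procedure with at most $N$ rewards satisfies $|\widehat\cR-\cR|\le A\sqrt{\kappa\log(e\kappa)/N}$ with probability at least $3/4$ on every model.
\end{theorem}

Since $\kappa<\infty$, part (i) gives the canonical rate for every model satisfying Assumption~\ref{as:moment}, including those with $\lambda^*=0$.

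\subsection{Preassigned Replication Counts}

Call a procedure \emph{preassigned} if it chooses the number of rewards at each scenario before observing any reward. The rMLMC estimator with a fixed outer sample size is preassigned, whatever its base level and level distribution.

\begin{theorem}\label{thm:pre}
Fix $\delta>0$. There is $c_\delta>0$ such that the following holds for all small $\eps$. Suppose that a preassigned procedure, on every model with $\kappa\le8e^\delta$, uses at most $N$ rewards in expectation and has error at most $\eps$ with probability at least $3/4$. Then $N\ge c_\delta\,\eps^{-2}\log(1/\eps)$.
\end{theorem}

\section{Conclusion and Future Work}

The minimax cost of DRBC policy evaluation over a KL ball is, up to constants, the cost of estimating a mean multiplied by the bound on the second moment of the worst-case likelihood ratio. Our constants are large and depend on an upper bound for the radius, and we make no claim about performance at practical budgets. It remains open whether the constants can be made independent of large radii. It would also be useful to find the corresponding cost for other divergences and for optimization over a class of policies.

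\appendix

\section{Proof of Theorem \ref{thm:upper}}

We first prove three lemmas, then analyze one refinement step, and finally iterate.

\subsection{Preliminary Lemmas}

The first lemma shows that one nearly worst-case prior with a small second moment controls all tilts up to $t_*$.

\begin{lemma}\label{lem:witness}
Let $\nu\in\cU$ have density $\ell$ with $E\ell^2\le K$, and suppose $\int Z\,d\nu\le\cR+\eta$. For $A\ge1$ and finite $t\in[0,t_*]$, the weight $w_t=e^{t(\cR-Z)}$ satisfies
\[
E\min(w_t^2,Aw_t)\le32K+8At\eta.
\]
\end{lemma}

\begin{proof}
If $t_*=\infty$, then $w_t\le1$ almost surely. Otherwise let $\ell_*=e^\delta w_{t_*}$ be the density of $\nu_*$. Since KL dominates the squared Hellinger distance,
\[
E(\sqrt\ell-\sqrt{\ell_*})^2\le\KL(\nu\|\nu_*)=\KL(\nu\|\mu)-\delta+t_*\Big(\int Z\,d\nu-\cR\Big)\le t_*\eta.
\]
Considering $\ell_*\le4\ell$ and $\ell_*>4\ell$ separately gives
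\[
\min(\ell_*^2,A\ell_*)\le16\ell^2+4A(\sqrt\ell-\sqrt{\ell_*})^2.
\]
Let $\psi(w)=w^2$ for $0\le w\le A$ and $\psi(w)=2Aw-A^2$ for $w>A$. This function is convex and nondecreasing, and it lies between $\min(w^2,Aw)$ and twice that minimum. So $t\mapsto E\psi(w_t)$ is convex, equals $1$ at $t=0$, and is at most $32K+8At_*\eta$ at $t_*$. Interpolating between these two points proves the claim.
\end{proof}

\begin{lemma}\label{lem:max}
Let $X_1,\dots,X_n$ be i.i.d.\ continuous processes on $[0,s_1]$ with $X_i(0)=1$ and total variations $V_i\in L^2$. Then
\[
E\sup_{s\le s_1}\Big|\frac1n\sum_iX_i(s)-EX_1(s)\Big|\le4\sqrt{EV_1^2/n}.
\]
\end{lemma}

\begin{proof}
By symmetrization, the left side is at most $(2/n)E\sup_s|\sum_i\epsilon_i(X_i(s)-1)|$, with independent fair signs $\epsilon_i$. Condition on the paths. Normalizing the variation measure of $X_i$, we can write $X_i(s)-1=V_iE'[\zeta_i\mathbf 1\{U_i\le s\}]$ for auxiliary variables $U_i\in[0,s_1]$ and $\zeta_i\in\{-1,1\}$. Jensen's inequality moves $E'$ outside the supremum. Given the auxiliary variables, the supremum is at most the largest absolute partial sum of the terms $\epsilon_i\zeta_iV_i$, ordered by $U_i$. By Doob's inequality, its mean is at most $2(\sum_iV_i^2)^{1/2}$. Taking expectations finishes the proof.
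\end{proof}

\begin{lemma}\label{lem:single}
Let $|r|\le1$, $L\in[1,\infty]$, $s\in[0,4]$ and $d=x-\hat x$. Then
\begin{equation}\label{eq:pilot}
E[e^{24|d|}\mid B]\le C,\qquad
\bar m(s):=E\cE(s)=E\exp\big(sx-(s\hat x-L)_+\big).
\end{equation}
The total variation $V(s)$ of $\cE$ on $[0,s]$ satisfies $EV(s)^2\le C(1+Ee^{2((sx)\wedge L)})$. If $\tau<1$, then also $EV(s)^2\le C\tau^2$.
\end{lemma}

\begin{proof}
We have $d=\tau(\widetilde Z-Z)$, so $|d|\le2\tau$. This gives the first bound when $\tau<1$. Let $\tau\ge1$ and condition on $B$. Truncation changes the mean of $Y$ by at most $1/\tau$. The centered versions of the $k$ terms $(\tau/k)Y_j\mathbf 1\{|Y_j|\le\tau\}$ are independent, bounded by $2$, and have total variance at most $1$. Their sum therefore has moment generating function at most $\exp\{(e^{2|\theta|}-1-2|\theta|)/4\}$ at every $\theta$. Projection onto $[-1,1]$ does not increase the error, and the first bound follows.

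Given $(B,\widetilde Z)$, the $\xi_i$ are independent, with mean $d$ and standard deviation at most $1\wedge\tau$. Put $\Xi=\sum_{j=1}^D8^j|\xi_1\cdots\xi_j|/j!$. Minkowski's inequality gives
\[
E[\Xi^2\mid B,\widetilde Z]^{1/2}\le e^{8((1\wedge\tau)+|d|)}-1.
\]
We may thus take expectations term by term to get $E[G(s)\mid B,\widetilde Z]=e^{sd}$, which yields the formula for $\bar m$.

On $[0,4]$, the variation of $G$ is at most $\Xi$, and $|G|\le1+\Xi$. The factor $e^{(s\hat x)\wedge L}$ is positive and monotone in $s$. Hence
\[
V(s)\le\big(1+e^{(s\hat x)\wedge L}\big)(1+2\Xi)\le e^{4|d|}\big(1+e^{(sx)\wedge L}\big)(1+2\Xi).
\]
Squaring and using \eqref{eq:pilot} gives the general bound. If $\tau<1$, then $|\hat x|,|d|\le2\tau$. The exponential factor is then bounded by $C$ and has variation at most $C\tau$, while $E\Xi^2\le C\tau^2$. This gives the last claim.
\end{proof}

\subsection{One Refinement Step}

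Call a state $(\tau,r)$ \emph{$\eps$-good} if
\[
0<\tau\le t_*\wedge(\bar\delta/\eps),\qquad F(\tau)\ge\cR-\eps,\qquad |r|\le1,\qquad |r-\cR|\le\eps.
\]
Since $F$ is nondecreasing up to $t_*$, the $\eps$-good states form a product of two intervals.

\begin{lemma}\label{lem:step}
There are $c_0,C_0,C_1$, depending only on $\bar\delta$, with the following property. If $\eps\le\bar\delta$, $\Gamma(K)<c_0\eps$ and the input of Algorithm~\ref{alg:step} is $\eps$-good, then its output is $(\eps/2)$-good with probability at least $0.9$.
\end{lemma}

\begin{proof}
In this proof, constants $c$ and $C$ do not depend on $c_0$. We ignore the limit on the number of calls until the last step. Since $\Gamma(K)<\eta$, there is a prior $\nu$ as in Lemma~\ref{lem:witness}. Put
\[
A=e^L=K/\alpha,\qquad s_0=4\wedge(t_*/\tau)\in[1,4],
\]
and note that $Q_0=K/A^2$.

\emph{Step 1: moment bounds.} Since the state is good, $\tau|r-\cR|\le\bar\delta$ and
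\begin{equation}\label{eq:ex}
Ee^x=e^{\tau(r-F(\tau))-\delta}\le e^{2\bar\delta}.
\end{equation}
For $s\le s_0$ we have $e^{sx}\le e^{4\bar\delta}w_{s\tau}$ and $As\tau\eta\le4K$. Lemma~\ref{lem:witness} gives
\begin{equation}\label{eq:huber}
E\min(e^{2sx},Ae^{sx})\le CK,\qquad 0\le s\le s_0.
\end{equation}
Since $q(u)\le4\min(e^{2u},e^u)$ and $q(-L)=A^{-2}\le Q_0$, it follows that
\begin{equation}\label{eq:Qs0}
Q(s_0)\le CQ_0.
\end{equation}

\emph{Step 2: screening, for $\tau\ge1$.} Given the scenario, the estimate of $x$ at stage $j$ is unbiased and has variance at most $L^22^{-j-10}$. By Chebyshev's inequality, a scenario with $x\ge L/4$ is discarded with probability at most $\sum_{j\ge0}2^{-j-4}=1/8$.

A scenario with $x\le L/16$ passes each stage with probability at most $1/4$, so it survives with probability at most $\Lambda^{-2}$. Its expected cost, including the pilot, is at most
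\[
1+\sum_{j\ge0}4^{-j}2^{j+11}\tau^2/\Lambda^2+k/\Lambda^2\le C\tau^2/\Lambda^2.
\]
Any scenario costs at most $C\tau^2$, and \eqref{eq:ex} gives $\mu(x>L/16)\le Ce^{-L/16}\le C/\Lambda^2$. The $n'$ screened scenarios therefore have expected total cost at most
\begin{equation}\label{eq:cost}
Cn'\tau^2/\Lambda^2\le C\tau^2/Q_0=CK/\eta^2.
\end{equation}

\emph{Step 3: the tail test.} We claim that there is a deterministic $s_1\in[s_0,4]$ such that
\begin{equation}\label{eq:sandwich}
Q(s_1)\le CQ_0,\qquad P(s_0\le\hat s\le s_1)\ge0.98.
\end{equation}
If $\tau<1$, take $s_1=4$. Indeed, $x\le2$ and $q(u)\le e^{2u}$ give $Q(4)\le CA^{-2}$.

Let $\tau\ge1$ and $s\in[1,4]$. The functions $\log q$ and $\log(1\wedge q)$ are $2$-Lipschitz. Replacing a pilot by $x$ therefore changes a summand of \eqref{eq:guard} by a factor between $e^{-8|d|}$ and $e^{8|d|}$. By \eqref{eq:pilot} and Jensen's inequality, both of these factors have conditional mean in $[c,C]$. In particular, $E\widehat Q(s)\le CQ(s)$.

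For a lower bound, use the first sum on $\{sx_+\le L\}$ and the second on $\{sx_+>L\}$. On the latter event $x>L/4$, so the scenario survives with probability at least $7/8$. Given the scenario, survival is independent of the fresh pilot. It remains to account for the truncation of $x$ at $3\Lambda$. This has no effect if $\Lambda=\tau$, since $x\le2\tau$. If $\Lambda=L$, then by \eqref{eq:ex} it removes at most
\[
E[(1+4x)^2;\,x>3L]\le CE[e^{x/3};\,x>3L]\le Ce^{-2L}Ee^x\le CQ_0.
\]
Finally, after division by $n$ or $n'$, the summands of \eqref{eq:guard} are independent, nonnegative, and bounded by $1/n\le Q_0$ or by $(1+12\Lambda)^2/n'\le169Q_0$. We conclude that
\begin{equation}\label{eq:Qhat}
cQ(s)-CQ_0\le E\widehat Q(s)\le CQ(s),\qquad \Var\,\widehat Q(s)\le169Q_0\,E\widehat Q(s).
\end{equation}

By \eqref{eq:Qs0}, \eqref{eq:Qhat} and Markov's inequality, we can fix $C_1$ so that $\widehat Q(s_0)\le C_1Q_0$ with probability at least $0.99$. Let $s_1$ be the largest $s\le4$ with $Q(s)\le C_2Q_0$, where $C_2$ exceeds the constant in \eqref{eq:Qs0}. Then $s_1\ge s_0$. If $s_1<4$, then $Q(s_1)=C_2Q_0$. For $C_2$ large enough, \eqref{eq:Qhat} and Chebyshev's inequality then give $\widehat Q(s_1)>C_1Q_0$ with probability at least $0.99$. Monotonicity of $\widehat Q$ proves \eqref{eq:sandwich}.

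\emph{Step 4: the effect of the cap.} For $s\in[1,s_0]$, equations \eqref{eq:pilot} and \eqref{eq:huber} give
\begin{equation}\label{eq:bias}
0\le m(s)-\bar m(s)\le E\big[e^{sx}\min(1,e^{s\hat x}/A)\big]
\le\frac CA\,E\min(e^{2sx},Ae^{sx})\le C\alpha.
\end{equation}
For $s\in[1,s_1]$, equations \eqref{eq:pilot} and \eqref{eq:sandwich} give
\[
E(s\hat x-L)_+^2\le Eq(s\hat x_+-L)\le CQ(s)\le C\alpha^2/K.
\]
Apply the entropy inequality $\log Ee^U\ge E[\ell U]-E[\ell\log\ell]$ with the density $\ell(B)$ of $\nu$ and $U=sx-(s\hat x-L)_+$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:DV}
\log\bar m(s)\ge s\tau(r-\cR-\eta)-\delta-C\alpha,\qquad 1\le s\le s_1.
\end{equation}
In particular, $\bar m\ge c$ on $[1,s_1]$.

\emph{Step 5: sampling error.} We have $Ee^{2((s_1x)\wedge L)}\le A^2Q(s_1)\le CK$. Lemma~\ref{lem:single} gives $EV(s_1)^2\le CK(1\wedge\tau)^2$. Lemma~\ref{lem:max} and the choice of $n$ then give
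\[
E\sup_{s\le s_1}|\widehat m(s)-\bar m(s)|\le C(1\wedge\tau)(1\vee\tau)\eta=C\alpha.
\]
By Markov's inequality, the supremum is at most $C\alpha$ with probability at least $0.99$. Since $\alpha\le c_0\bar\delta$, for small $c_0$ this makes $\widehat m$ bounded away from zero on $[1,s_1]$. Taking logarithms and using \eqref{eq:bias} and \eqref{eq:DV}, we obtain
\begin{equation}\label{eq:Fhat}
|\widehat F(s)-F(s\tau)|\le C\eta\quad\text{on }[1,s_0],\qquad
\widehat F(s)\le\cR+C\eta\quad\text{on }[1,s_1].
\end{equation}
Fix $c_0$ small enough that, in addition, $C\eta\le\eps/16$ in \eqref{eq:Fhat}.

\emph{Step 6: the output.} Suppose that $s_0\le\hat s\le s_1$ and that \eqref{eq:Fhat} holds. By \eqref{eq:gap}, $F(s_0\tau)\ge\cR-\eps/4$. Hence
\[
\cR-5\eps/16\le r'\le\cR+\eps/16.
\]
The projection in the algorithm is onto an interval containing $\cR$, so it does not increase the error.

If $s_0<4$, then $s_0\tau=t_*$ and $\widehat F(s_0)\ge\cR-\eps/16\ge r'-\eps/8$, so $s'\le s_0$. If $s_0=4$, the same inequality is trivial. Thus $s'\tau\le t_*$, and
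\[
F(s'\tau)\ge r'-\eps/8-\eps/16\ge\cR-\eps/2.
\]
If $s'\tau$ is replaced by the smaller number $2\bar\delta/\eps$, the first inequality in \eqref{eq:gap} preserves this bound. The output is therefore $(\eps/2)$-good.

Since $ED=1$, step 1 of the algorithm has expected cost $n(1+2k)\le CK/\eta^2$. By \eqref{eq:cost} and Markov's inequality, we can fix $C_0$ so that the limit on calls is exceeded with probability at most $0.01$. The total failure probability is at most $0.04$.
\end{proof}

\subsection{Completion of the Proof}

The number of calls is at most
\[
\sum_{j<J}CK4^j\big(J-j+\log(1/\beta)\big)\le CK\eps^{-2}\log(1/\beta).
\]
The initial state is $\eps_0$-good, by $t_*\ge\sqrt{2\delta}$, \eqref{eq:gap} and $|\cR|\le1$. Let $j_0$ be the first $j<J$ with $\Gamma(K)\ge c_0\eps_j$, and let $j_0=J$ if there is none.

Suppose that $j<j_0$ and that $(\tau_j,r_j)$ is $\eps_j$-good. By Lemma~\ref{lem:step} and Hoeffding's inequality, a strict majority of the outputs in round $j$ are $\eps_{j+1}$-good, except with conditional probability at most $\beta2^{j-J}$. Their coordinatewise median is then also $\eps_{j+1}$-good. Hence $(\tau_{j_0},r_{j_0})$ is $\eps_{j_0}$-good with probability at least $1-\beta$.

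If $j_0=J$, the error is at most $\eps_J\le\eps$. Otherwise we use $|r_{j+1}-r_j|\le\eps_j$, which holds in every round, to get $|r_J-\cR|\le3\eps_{j_0}\le3\Gamma(K)/c_0$. \qed

\section{Proof of Proposition \ref{prop:clt}}

When $L=\infty$, the number $r$ cancels from $\widehat F$, so we may take $r=\cR$. The process $\cE$ has mean $m$. It is Lipschitz on $[1,4]$ with a square-integrable constant, because $|\hat x|,|d|\le2\tau$ and $|G'|\le\sum_{j=1}^Dj8^j|\xi_1\cdots\xi_j|/j!$. Hence $\sqrt n(\widehat m-m)$ converges in $C[1,4]$ to a centered Gaussian process \citep[Example~19.7]{vdV}. In particular, $\widehat m>0$ on $[1,4]$ with probability tending to one.

Since $t_*<\infty$, the function $Z$ is not constant and $H$ is strictly increasing. So $s_*=t_*/\tau$ is the unique maximizer of $F(s\tau)$ on $[1,4]$. At a continuous function with a unique maximizer, the maximum functional is Hadamard differentiable, and its derivative is evaluation at that point \citep{Shapiro}. As in \citet{BCLLL}, the delta method gives the CLT, with
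\[
\sigma^2=\frac{\Var\,\cE(s_*)}{t_*^2\,m(s_*)^2}.
\]
Here $m(s_*)=e^{-\delta}$ and $Ee^{2s_*x}=e^{-2\delta}\kappa$. Lemma~\ref{lem:single} gives $\Var\,\cE(s_*)\le C\kappa(1\wedge\tau)^2$. One copy has expected cost $1+2k\le C(1\vee\tau)^2$, and $\tau\le t_*$. Multiplying these bounds proves the claim. \qed

\section{Proof of Theorem \ref{thm:lower}}

All models in our lower bounds have rewards in $\{-1,1\}$, so they are specified by $\mu$ and $Z$.

Suppose that $Z=-\Delta<0$ on a set of prior mass $p$ and that $Z=0$ elsewhere. Let $v(p)$ be the largest $v\in[p,1]$ with $\KL(\mathrm{Ber}(v)\|\mathrm{Ber}(p))\le\delta$. The function $v(p)$ is nondecreasing. The prior $\nu_*$ puts mass $v=v(p)$ on the set, and its density is constant on the set and on its complement. Hence
\begin{equation}\label{eq:two}
\cR=-v\Delta,\qquad \kappa\le1+v^2/p,\qquad\text{and either }v=1\text{ or }\delta\le v\log(v/p).
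\end{equation}
The last property gives $v\ge\min\{1,\delta/\log(1/p)\}$ for $p<1$, so $v(p)^2/p\to\infty$ as $p\to0$.

Put $u_M=Mv(1/M)^2$ for integers $M\ge1$. Then $u_1=1$, $u_{M+1}\le2u_M$ and $u_M\to\infty$. If $K\ge2$, let $M$ be the largest integer with $u_M\le K-1$. If $K<2$, let $M=1$. In both cases $K/4\le u_M\le K$.

Write $v=v(1/M)$. We claim that $v\ge6\eps$. Otherwise $v<6\eps\le1/3$. Since $y\log(K/y)$ is increasing on $(0,1/3]$, equation \eqref{eq:two} would give
\[
\delta\le v\log(Mv)\le v\log(K/v)<6\eps\log(K/\eps)\le\delta,
\]
a contradiction. Therefore $\Delta:=3\eps/v\le1/2$.

Let $\mu$ be uniform on $\{1,\dots,M\}$. In model $0$, let $Z\equiv0$, so that $\cR=0$ and $\kappa=1$. In model $i\ge1$, let $Z=-\Delta\mathbf 1_{\{i\}}$, so that $\cR=-3\eps$. These models have $\kappa\le K$, by \eqref{eq:two} if $K\ge2$ and because $\kappa=1$ if $M=1$.

Let $N<\infty$ be the expected number of rewards under model $0$. Some scenario $i$ receives at most $N/M$ of them in expectation. The chain rule bounds the divergence between the laws of the observations:
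\[
\KL(\mathbb P_0\|\mathbb P_i)\le-\frac N{2M}\log(1-\Delta^2)\le\frac{N\Delta^2}M=\frac{9N\eps^2}{u_M}.
\]
The event $S=\{\widehat\cR\ge-\eps\}$ satisfies $\mathbb P_0(S^c)+\mathbb P_i(S)\le2\beta$. By the Bretagnolle--Huber inequality, this sum is at least $\frac12e^{-\KL(\mathbb P_0\|\mathbb P_i)}$. So the divergence is at least $\log(1/(4\beta))$, and $u_M\ge K/4$ finishes the proof. \qed

\section{Proof of Theorem \ref{thm:adapt}}

\subsection{The Adaptive Estimator}

For $j\ge0$, put
\[
K_j=2^j,\qquad \beta_j=\frac\beta{2(j+1)^2},\qquad
\gamma_j^2=\frac{C'K_j(j+1)^a\log(1/\beta)}N.
\]
If $\gamma_j\le1$, let $\widehat\cR_j$ be the estimator of Theorem~\ref{thm:upper} with parameters $(K_j,\gamma_j,\beta_j)$. Otherwise let $\widehat\cR_j=0$. The total number of calls is at most $(CN/C')\sum_j(j+1)^{-a}\log(j+2)$. This is at most $N$ for a large enough $C'=C'(a,\bar\delta)$.

Let $I_j=[\widehat\cR_j-\gamma_j,\widehat\cR_j+\gamma_j]$. Take the smallest $\hat\jmath$ for which $\bigcap_{j\ge\hat\jmath}I_j$ is nonempty, and return the midpoint of this intersection.

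Let $j_*$ be the first index with $C\Gamma(K_j)\le\gamma_j$, where $C$ is the constant of Theorem~\ref{thm:upper}. With probability at least $1-\beta$, all intervals $I_j$ with $j\ge j_*$ contain $\cR$. Then $\hat\jmath\le j_*$, and the error is at most $2\gamma_{j_*}$. For $j\ge j_*$ we have $\gamma_{j_*}\le\gamma_j$. For $j<j_*$,
\[
\gamma_{j_*}\le2^{(1+a)/2}\gamma_{j_*-1}\le2^{(1+a)/2}C\,\Gamma(K_{j_*-1})\le2^{(1+a)/2}C\,\Gamma(K_j).
\]
Given $K\ge1$, apply these bounds with $j=\lceil\log_2K\rceil$. This proves (i).

\subsection{The Lower Bound}

Suppose that a procedure as in (ii) exists. For $j_0\le j\le j_1$, put
\[
p_j=4^{-j},\qquad \Delta_j=12A\sqrt{j4^j/N}.
\]
We will choose $j_0$ and then $j_1$ large, depending only on $\delta$ and $A$. Let $N$ be so large that all $\Delta_j\le1/2$. Let $\mu$ be uniform on $\{1,\dots,M\}$, with $M$ chosen last. Under $\mathbb P_0$ we have $Z\equiv0$. Under the mixture $\mathbb P_j$, each scenario independently has value $-\Delta_j$ with probability $p_j$ and value $0$ otherwise.

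Consider a realization whose fraction $p$ of low scenarios lies in $[p_j/2,2p_j]$, and let $v=v(p)$. For large $j_0$ we have $v^2\ge p$. Then \eqref{eq:two} gives $\kappa\le4^{j+1}v^2$ and $\log(e\kappa)\le4j$, so
\[
\frac A{\sqrt N}\le A\sqrt{\frac{\kappa\log(e\kappa)}N}\le\frac{v\Delta_j}3=\frac{|\cR|}3.
\]
For large $M$, the event $\{\widehat\cR<-A/\sqrt N\}$ therefore has probability at least $0.7$ under $\mathbb P_j$. It has probability at most $1/4$ under $\mathbb P_0$. Pinsker's inequality gives
\begin{equation}\label{eq:klj}
\KL(\mathbb P_0\|\mathbb P_j)\ge2/5.
\end{equation}

We now bound this divergence from above. Let $N_i$ be the number of rewards drawn at scenario $i$, let $S_i$ be their running sum, and let $S_i^*$ be the maximum of $|S_i|$. For fixed $j$, let $L_i$ be the running product of $1-\Delta_jY$ over these rewards. Under $\mathbb P_0$, both $S_i$ and $L_i$ are martingales indexed by the total number of rewards drawn. The likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ is $\prod_i(1+p_j(L_i-1))$ at the final time. Since $E_0L_i=1$ and $u-\log(1+u)\le\min(u^2,|u|)$ for $u\ge-1/2$,
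\[
\KL(\mathbb P_0\|\mathbb P_j)\le\sum_iE_0\min\big\{p_j^2(L_i-1)^2,\ p_j|L_i-1|\big\}.
\]
Stop $L_i$ when $|S_i|$ first reaches or exceeds $1/\Delta_j$. Up to and including that time, $L_i\le e^{\Delta_j|S_i|}\le e^2$. The stopped martingale thus has variance at most $e^4\Delta_j^2E_0N_i$. If stopping does not occur, we use the first term of the minimum. If it does, we use the second term, the bound $|L_i-1|\le L_i+1$, and optional stopping. This gives
\[
\KL(\mathbb P_0\|\mathbb P_j)\le e^4p_j^2\Delta_j^2N+9p_jh_j,\qquad
h_j:=\sum_i\mathbb P_0(S_i^*\ge1/\Delta_j).
\]
The first term equals $144e^4A^2j4^{-j}$, which is at most $1/5$ for large $j_0$. By \eqref{eq:klj}, $h_j\ge4^j/45$.

On the other hand, $\Delta_{j+1}\ge2\Delta_j$. Summing a geometric series and applying Doob's inequality, we get
\[
\sum_j\frac{h_j}{\Delta_j^2}\le\frac43\sum_iE_0(S_i^*)^2\le\frac{16}3\sum_iE_0N_i\le6N.
\]
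It follows that $\sum_{j=j_0}^{j_1}1/j\le6\cdot45\cdot144A^2$. This is false for large $j_1$. \qed

\section{Proof of Theorem \ref{thm:pre}}

Here constants may depend on $\delta$. Put $\theta_0=e^{-\delta}/2$ and let $\theta\in[\theta_0,3\theta_0/2]$. If $Z$ takes the values $-\Delta,0,\Delta$ with probabilities $\theta/2,1-\theta,\theta/2$, then $\cR=-\Delta\rho(\theta)$, where
\[
\rho(\theta)=\inf_{t>0}\frac{\delta+\log(1+\theta(\cosh t-1))}t.
\]
Since $\theta/2<e^{-\delta}$, the infimum is attained at the finite solution of $H(t)=\delta$, where $H'>0$. By the implicit function theorem and the first-order condition, $\rho$ is continuously differentiable with $\rho'>0$. Hence $\rho'\ge c$ on the interval.

Consider the dyadic numbers $\Delta\in[\sqrt\eps,1/2]$, of which there are at least $c\log(1/\eps)$. For each of them put $\theta_1=\theta_0+C\eps/\Delta$, with $C$ chosen so that $\Delta(\rho(\theta_1)-\rho(\theta_0))\ge4\eps$. For small $\eps$ we have $\theta_1\le3\theta_0/2$.

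Let $\mu$ be uniform on $\{1,\dots,M\}$. Let $\mathbb P_{\Delta,\theta}$ be the law of the observations when the values $Z(i)$ are drawn independently from the three-point distribution above. The robust value is continuous in the three frequencies as long as they are positive. So for large $M$, with probability at least $0.99$, it is within $\eps/2$ of $-\Delta\rho(\theta)$ and all three frequencies exceed $\theta_0/4$. The density of $\nu_*$ is a function of $Z$, so in that case $\kappa\le4/\theta_0=8e^\delta$. Thresholding the estimate and applying Pinsker's inequality give
\begin{equation}\label{eq:klpre}
\KL(\mathbb P_{\Delta,\theta_1}\|\mathbb P_{\Delta,\theta_0})\ge1/3.
\end{equation}

The law of $n$ rewards at one scenario is $(1-\theta)U+\theta U'$. Here $U$ is the law of $n$ fair signs, and $U'$ is the equal mixture of the two product laws with means $\pm\Delta$. A direct computation gives
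\[
\chi^2(U'\|U)=\tfrac12\big[(1+\Delta^2)^n+(1-\Delta^2)^n\big]-1\le\cosh(n\Delta^2)-1.
\]
Bounding KL by $\chi^2$, the divergence contributed by this scenario is at most
\[
(\theta_1-\theta_0)^2\sum_{y\in\{-1,1\}^n}\frac{(U'(y)-U(y))^2}{(1-\theta_0)U(y)+\theta_0U'(y)}
\le\frac{C\eps^2}{\Delta^2}\min(1,n^2\Delta^4).
\]
The sum of the right side over dyadic $\Delta$ is at most $C\eps^2n$.

The procedure is preassigned and $\mu$ is fixed, so the replication counts are independent of the values and have the same law in all these experiments. We may therefore condition on the counts and add the contributions of the scenarios. Summing \eqref{eq:klpre} over $\Delta$ yields $c\log(1/\eps)\le C\eps^2N$. \qed

\end{document}
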